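\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amssymb,bbm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Identification from optimal parameters in misspecified semi-parametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal parameter of a misspecified linear model depends on the consistent loss function that is used to fit it. We show that, generically, this dependence determines the true regression function, in any dimension and without knowledge of the covariate distribution. For logistic regression, and for quantile regression with analytic conditional distribution functions, it determines the joint distribution of the data. For conditional means with a known covariate density, we give a necessary and sufficient condition for identification.
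\end{abstract}

\section{Introduction}

A logistic regression of a binary outcome $Y$ on covariates $X\in\R^d$ can be fitted with the logarithmic score, the Brier score, or any other strictly proper scoring rule. When the model is correct, all these choices lead to the same $d+1$ population coefficients. When it is wrong, the coefficients usually move with the scoring rule \citep{Patton2020}. We show that, for a generic distribution of $(X,Y)$ with bounded covariates, the coefficients as a function of the scoring rule determine that distribution completely.

To fix ideas, consider for now the linear model $m(x;\beta)=b+u^\top x$, $\beta=(b,u)$, for the conditional mean. The main theorem is formulated for general identifiable functionals. Subject to regularity conditions, the consistent loss functions for the mean are the Bregman losses $L_\phi(z,y)=\phi(y)-\phi(z)-\phi'(z)(y-z)$ with $\phi$ convex \citep{Savage1971,Gneiting2011}. Each of them has its own target
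\[
\beta(\phi)=\arg\min_\beta \E L_\phi(m(X;\beta),Y).
\]
\citet{MZ2025} prove that a model with an intercept is calibrated whenever a single parameter is optimal for all $\phi$. For the remaining case, they introduce the Pareto optimal parameters, and suggest that these ought to reveal both the extent of the misspecification and a way to repair it. They leave this open, even for $d=1$ and an increasing regression function.

In this paper, we show that the map $\phi\mapsto\beta(\phi)$ achieves both aims, in every dimension. Let $m^*$ be the least squares fit, and suppose that
\begin{equation}\label{eq:intro}
\E\big((Y-m^*(X))f(X)\mid m^*(X)\big)\quad\text{is not almost surely zero}
\end{equation}
for any non-zero polynomial $f=\ell_1+m^*\ell_2$ with $\ell_1,\ell_2$ affine. For $f=1$, this says that the fit is not calibrated. If $X$ is bounded and has a density, \eqref{eq:intro} holds for an open and dense set of bounded regression functions. We prove that the values $\beta(\phi)$ then determine both $\E(Y\mid X)$ and the distribution of $X$. It suffices to know them for losses in an arbitrarily small neighborhood of the squared error, and the regression function need not be smooth or monotone.

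The comparison of two estimators that share their limit under correct specification is a classical way to \emph{detect} misspecification \citep{Hausman1978,White1981}. \citet{Buja2019} develop this idea by reweighting the data with arbitrary functions of $X$. Such weights can be concentrated near a point, which leads to local regression. A change of the loss function is a much weaker intervention: it reweights the estimating equation by a function of the fitted value only, and in our results this weight is nearly constant. Indeed, for single-index data with elliptical covariates, the direction of the fitted slope is the same for all convex losses \citep{LiDuan1989}. \citet{GibbsTibshirani2025} combine the fits for different losses with data to obtain one predictor that competes with all of them, but they do not aim to recover the regression function. We are not aware of earlier results on identification from the map $\phi\mapsto\beta(\phi)$.

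Our proofs show that this map determines certain one-dimensional projections of the data distribution. They end with the moment argument behind the Cram\'er--Wold theorem, in the sharp form of \citet{Cuesta2007}. Section~\ref{sec:def} fixes the setting and Section~\ref{sec:main} contains the main theorem. In Section~\ref{sec:known}, we treat conditional means with a known covariate distribution, where genericity can be replaced by an exact criterion. Section~\ref{sec:Pareto} shows that the set of Pareto optimal parameters is not sufficient on its own: one has to keep track of which loss produced which parameter. Section~\ref{sec:discussion} discusses the limits of the results.

\section{Identifiable functionals and optimal parameters}\label{sec:def}

Let $V$ be an identification function in the sense of \citet{Jordan2022}, so that $V(\cdot,y)$ is increasing and left-continuous. For a distribution $Q$ on $\R$, put $\bar V(\eta,Q)=\int V(\eta,y)\diff Q(y)$. The functional $T(Q)$ is the location at which $\bar V(\cdot,Q)$ changes sign. We write $P$ for the distribution of $(X,Y)$, $P_X$ for that of $X$, and
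\[
v(\eta,x)=\E(V(\eta,Y)\mid X=x).
\]

\begin{assumption}\label{assu:1}
\begin{enumerate}
\item[(a)] $X$ takes values in a bounded set $\cX\subseteq\R^d$ and is not concentrated on an affine hyperplane, and $\E|V(\eta,Y)|<\infty$ for all $\eta$.
\item[(b)] The functions $v(\cdot,x)$ extend holomorphically to a common open set $O\subseteq\mathbb{C}$ containing $\R$, and $v$ is bounded on $K\times\cX$ for each compact $K\subseteq O$.
\item[(c)] We have $\partial_\eta v>0$ on $\R\times\cX$, and $v(\cdot,x)$ has a zero $g(x)=T(Y\mid X=x)$ that is bounded in $x$.
\end{enumerate}
\end{assumption}

No regularity in $x$ is required. We model $g$ by $m(x;\beta)=\beta^\top\bar x$, where $\bar x=(1,x)$ and $\beta=(b,u)\in\R\times\R^d$. We call $u$ the slope and abbreviate $m_\beta=m(X;\beta)$.

\begin{example}\label{ex:mean}
Let $\psi:\R\to\R$ be real analytic with $\psi'>0$, and $V(\eta,y)=\psi(\eta)-y$. This gives the generalized linear model $\psi(m(x;\beta))$ for $\mu(x)=\E(Y\mid X=x)$, and includes linear, logistic and Poisson regression. Here $v(\eta,x)=\psi(\eta)-\mu(x)$, so (b) and (c) hold as soon as $\mu$ takes values in a compact subset of $\psi(\R)$.
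\end{example}

\begin{example}\label{ex:quantile}
Let $F(\eta\mid x)=P(Y<\eta\mid X=x)$. For the $\alpha$-quantile, $V(\eta,y)=\one\{y<\eta\}-\alpha$ and $v=F-\alpha$. For the $\tau$-expectile, $V(\eta,y)=|\one\{y<\eta\}-\tau|(\eta-y)$ and $\partial_\eta v=\tau+(1-2\tau)F$. In both cases, (b) and (c) hold if $g$ is bounded and $Y=Y_0+\sigma N$, where $\sigma>0$ is arbitrarily small and $N$ is standard normal and independent of $(X,Y_0)$. The reason is that the normal distribution function is entire and bounded on horizontal strips.
\end{example}

All mixtures of the elementary losses $S_\eta(z,y)=(\one\{\eta\le z\}-\one\{\eta\le y\})V(\eta,y)$ are consistent for $T$ \citep{Ehm2016,Jordan2022}. If the mixing measure has density $h$, the expected loss of $\beta$, relative to the prediction zero, is
\[
R(\beta,h)=\E\int_0^{m_\beta}h(\eta)v(\eta,X)\diff\eta .
\]
We use this formula for all $h$ in the space $C^1_b$ of continuously differentiable functions with $\|h\|=\sup|h|+\sup|h'|<\infty$. Since $X$ is bounded, polynomials may also be substituted for $h$, after modifying them outside a large interval. The function $R$ is linear in $h$, and its derivatives in $\beta$ are
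\begin{align}
\nabla R(\beta,h)&=\E\, h(m_\beta)v(m_\beta,X)\bar X,\label{eq:grad}\\
\nabla^2R(\beta,h)&=\E\big(h(m_\beta)\partial_\eta v(m_\beta,X)+h'(m_\beta)v(m_\beta,X)\big)\bar X\bar X^\top.\label{eq:hess}
\end{align}
The choice $h=1$ gives the standard loss in each example: the squared error, the logarithmic score, the Poisson deviance, the pinball loss or the asymmetric squared error. We only need losses that are close to it, namely those in
\[
\cH_\delta=\{h\in C^1_b \mid \|h-1\|<\delta\}.
\]

\begin{lemma}\label{lem:unique}
Under Assumption~\ref{assu:1}, there are $\delta_0\in(0,1/2]$ and a closed ball $B$ with the following properties. For $h\in\cH_{\delta_0}$, the function $R(\cdot,h)$ has a unique global minimizer $\beta(h)$. It lies in the interior of $B$, it is the only stationary point in $B$, and it is continuous in $h$.
\end{lemma}

\begin{proof}
Let $\rho(\beta,h)=\E\int_{g(X)}^{m_\beta}h(\eta)v(\eta,X)\diff\eta$, which differs from $R(\beta,h)$ by a term free of $\beta$. The function $\rho(\cdot,1)$ is convex and non-negative, and it tends to infinity along every ray from the origin by Fatou's lemma. Hence there is a closed ball $B$ centered at $0$ with
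\begin{equation}\label{eq:A}
\rho(\beta,1)>3\rho(0,1),\quad\beta\in\partial B.
\end{equation}
By convexity, the same holds outside $B$. The matrix $\nabla^2R(\beta,1)$ is positive definite and continuous in $\beta$. By \eqref{eq:hess}, there are thus $\kappa>0$ and $\delta_0\in(0,1/2]$ such that
\begin{equation}\label{eq:B}
\nabla^2R(\beta,h)\succeq\kappa I,\quad \beta\in B,\ h\in\cH_{\delta_0}.
\end{equation}
As $v(\eta,x)$ has the sign of $\eta-g(x)$, every $\beta$ outside the interior of $B$ satisfies
\[
\rho(\beta,h)\ge\tfrac12\rho(\beta,1)>\tfrac32\rho(0,1)\ge\rho(0,h),\quad h\in\cH_{\delta_0}.
\]
So the minimum is attained in the interior of $B$ and nowhere else, and \eqref{eq:B} gives uniqueness of the stationary point. Continuity follows from $\kappa|\beta(h_1)-\beta(h_2)|\le|\nabla R(\beta(h_2),h_1-h_2)|$.
\end{proof}

We write $\beta^*=(b^*,u^*)=\beta(1)$ for the optimal parameter under the standard loss.

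\section{Identification of the true model}\label{sec:main}

Let $\cQ_\beta$ be the space of polynomials of the form $\ell_1(x)+m(x;\beta)\ell_2(x)$ with $\ell_1,\ell_2$ affine. The general form of \eqref{eq:intro} is the following assumption, which is generic by Proposition~\ref{prop:generic} below.

\begin{assumption}\label{assu:2}
There is no non-zero $f\in\cQ_{\beta^*}$ with $\E(v(m_{\beta^*},X)f(X)\mid m_{\beta^*})=0$ almost surely.
\end{assumption}

Quantities that belong to a second distribution $\tilde P$ carry a tilde.

\begin{theorem}\label{thm:main}
Suppose that $P$ satisfies Assumptions~\ref{assu:1} and~\ref{assu:2}, and that $\tilde P$ satisfies Assumption~\ref{assu:1}. Then the following are equivalent.
\begin{enumerate}
\item[(i)] For some $\delta>0$, we have $\tilde\beta(h)=\beta(h)$ for all $h\in\cH_\delta$.
\item[(ii)] There is a constant $c>0$ such that
\begin{equation}\label{eq:concl}
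\tilde v(\eta,x)\diff\tilde P_X(x)=c\,v(\eta,x)\diff P_X(x)\quad\text{for all }\eta\in\R.
\end{equation}
\end{enumerate}
In this case, $P_X$ and $\tilde P_X$ have the same null sets, and $\tilde g=g$ almost everywhere.
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose that the assumptions of Theorem~\ref{thm:main} and statement (i) hold. In Example~\ref{ex:mean}, we have $\tilde P_X=P_X$ and $\tilde\mu=\mu$ almost everywhere, and hence $\tilde P=P$ if $Y\in\{0,1\}$. For a quantile, or an expectile with $\tau\ne1/2$, we have $\tilde P=P$.
\end{corollary}

\begin{remark}
Statement (i) concerns only the locations of minimizers within the linear model, and no value of an expected loss is given. Statement (ii) fixes, up to the common factor $c$, the difference in expected loss between any two bounded predictors, linear or not, under every elementary loss. No condition beyond Assumption~\ref{assu:1} is placed on the competitor $\tilde P$.
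\end{remark}

The proof of Theorem~\ref{thm:main} starts from the following lemma.

\begin{lemma}\label{lem:open}
Let Assumptions~\ref{assu:1} and~\ref{assu:2} hold and $0<\delta\le\delta_0$. Then $\beta^*$ has an open neighborhood $\mathcal N\subseteq B$ such that every $\beta\in\mathcal N$ has non-zero slope, satisfies Assumption~\ref{assu:2} in place of $\beta^*$, and equals $\beta(h_\beta)$ for some $h_\beta\in\cH_\delta$.
\end{lemma}

\begin{proof}
If $u^*=0$, then $m_{\beta^*}$ is constant, and the first order condition $\E v(m_{\beta^*},X)=0$ contradicts Assumption~\ref{assu:2} with $f=1$. So we may assume that $u_1^*\neq0$. Whenever $u_1\ne0$, the functions $m=m(x;\beta),x_2,\dots,x_d$ are affine coordinates on $\R^d$, and the $2d+1$ monomials
\begin{equation}\label{eq:basis}
1,\quad m,\quad m^2,\quad x_j,\quad mx_j\qquad(j=2,\dots,d)
\end{equation}
form a basis $f_{\beta,1},\dots,f_{\beta,2d+1}$ of $\cQ_\beta$. A bounded random variable has conditional mean zero given $m_\beta$ if and only if it is orthogonal to $k(m_\beta)$ for all $k\in C_b^1$. Hence Assumption~\ref{assu:2} holds at $\beta$ if and only if there are $k_1,\dots,k_{2d+1}\in C^1_b$ such that
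\begin{equation}\label{eq:det}
\det\big(\E\,k_i(m_\beta)v(m_\beta,X)f_{\beta,j}(X)\big)_{i,j}\ne0.
\end{equation}
By continuity, this extends from $\beta^*$ to a neighborhood.

Since $\cQ_{\beta^*}$ contains the affine functions, the linear map $k\mapsto\nabla R(\beta^*,k)$ is onto $\R^{d+1}$. Choose $l_0,\dots,l_d\in C_b^1$ such that the matrix $J(\beta)$ with columns $\nabla R(\beta,l_i)$ is invertible at $\beta^*$, and thus near $\beta^*$. Put
\[
\gamma(\beta)=-J(\beta)^{-1}\nabla R(\beta,1),\qquad h_\beta=1+\sum_{i=0}^d\gamma_i(\beta)l_i .
\]
Then $\nabla R(\beta,h_\beta)=0$, and $\|h_\beta-1\|\to0$ as $\beta\to\beta^*$. Lemma~\ref{lem:unique} gives $\beta=\beta(h_\beta)$ for $\beta$ near $\beta^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If (ii) holds, then $\tilde R=cR$, which gives (i). Assume (i), with $\delta$ so small that Lemma~\ref{lem:unique} applies to both distributions, and let $\mathcal N$ be as in Lemma~\ref{lem:open}.

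\emph{Step 1: The two systems of first order conditions are linearly related.}
Fix $\beta\in\mathcal N$ and let $k\in C_b^1$ satisfy $\nabla R(\beta,k)=0$. For small $|s|$, we have $h_\beta+sk\in\cH_\delta$ and $\nabla R(\beta,h_\beta+sk)=0$. Therefore $\beta=\beta(h_\beta+sk)=\tilde\beta(h_\beta+sk)$, so that $\nabla\tilde R(\beta,h_\beta+sk)=0$ for all small $|s|$. It follows that $\nabla\tilde R(\beta,k)=0$.

A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. By \eqref{eq:grad}, there is thus for each affine function $\ell$ an affine function $C_\beta\ell$ such that
\begin{equation}\label{eq:C}
\tilde\E\,k(m_\beta)\tilde v(m_\beta,X)\ell(X)=\E\,k(m_\beta)v(m_\beta,X)(C_\beta\ell)(X),\quad k\in C_b^1 .
\end{equation}

\emph{Step 2: The conditions for the intercept are proportional.}
Write $m=m(\cdot\,;\beta)$. The left hand side of \eqref{eq:C} is the same for the pair $(k,\ell=m)$ as for the pair $(\eta\mapsto\eta k(\eta),\ \ell=1)$, where we again modify the test function outside a large interval. Comparing the right hand sides, we find
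\[
\E\,k(m_\beta)v(m_\beta,X)\,(C_\beta m-m\,C_\beta1)(X)=0,\quad k\in C_b^1.
\]
The polynomial $C_\beta m-m\,C_\beta1$ belongs to $\cQ_\beta$, so it is zero by Lemma~\ref{lem:open}. Since $m$ has degree one and $C_\beta m$ has degree at most one, $C_\beta1$ is a constant $c(\beta)$. Hence
\begin{equation}\label{eq:prop}
\tilde\E\,k(m_\beta)\tilde v(m_\beta,X)=c(\beta)\,\E\,k(m_\beta)v(m_\beta,X),\quad k\in C_b^1,\ \beta\in\mathcal N.
\end{equation}

\emph{Step 3: The factor does not depend on the intercept or the scale.}
Choose an open neighborhood $\mathcal U$ of $u^*$ and an open disc $\mathcal D$ around $(1,b^*)$ such that $(b,au)\in\mathcal N$ for all $u\in\mathcal U$ and $(a,b)\in\mathcal D$. Fix $u\in\mathcal U$, put $Z=u^\top X$, and define
\[
G_n(a,b)=\E\,Z^nv(b+aZ,X),\quad (a,b)\in\R^2,\ n=0,1,\dots,
\]
and $\tilde G_n$ likewise. By Assumption~\ref{assu:1}(b), these functions are real analytic on $\R^2$, and
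\begin{equation}\label{eq:pde}
\partial_aG_n=\partial_bG_{n+1},\qquad\partial_a\tilde G_n=\partial_b\tilde G_{n+1}.
\end{equation}
On $\mathcal D$ we have $a\ne0$, so $Z^n$ is a polynomial in $b+aZ$. Thus \eqref{eq:prop} yields $\tilde G_n=cG_n$ on $\mathcal D$, where $c$ stands for the function $(a,b)\mapsto c(b,au)$.

The $G_n$ have no common zero in $\mathcal D$. Otherwise, the Weierstrass theorem would give $\E(v(b+aZ,X)\mid Z)=0$, contrary to Lemma~\ref{lem:open}. So $c$ is smooth, and we can insert $\tilde G_n=cG_n$ into \eqref{eq:pde}. This gives $(\partial_ac)G_n=(\partial_bc)G_{n+1}$, that is,
\[
\E\,Z^nv(b+aZ,X)\,(\partial_ac-Z\,\partial_bc)=0\quad\text{for all }n.
\]
By the Weierstrass theorem and Lemma~\ref{lem:open} once more, the affine function $x\mapsto\partial_ac-u^\top x\,\partial_bc$ is zero. Therefore $c$ equals a constant $c_u$ on $\mathcal D$.

\emph{Step 4: Continuation to slope zero.}
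By the identity theorem, $\tilde G_n=c_uG_n$ on all of $\R^2$. At $(a,b)=(0,\eta)$, this reads
\begin{equation}\label{eq:moments}
\tilde\E\,(u^\top X)^n\tilde v(\eta,X)=c_u\,\E\,(u^\top X)^nv(\eta,X).
\end{equation}
Take $n=0$ and $\eta$ so large that $v(\eta,\cdot)$ and $\tilde v(\eta,\cdot)$ are positive. This shows that $c_u$ is a positive constant $c$ that does not depend on $u$. Both sides of \eqref{eq:moments} are then polynomials in $u$ which agree on the open set $\mathcal U$, so their coefficients agree. Hence the two signed measures in \eqref{eq:concl} have the same mixed moments of all orders. As they have compact support, they are equal.

Finally, \eqref{eq:concl} for large $\eta$ shows that $P_X$ and $\tilde P_X$ have the same null sets. Using it for all rational $\eta$, we see that $\tilde v(\cdot,x)$ is a positive multiple of $v(\cdot,x)$ for almost every $x$. So $\tilde g(x)=g(x)$.
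\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In Example~\ref{ex:mean}, the difference of \eqref{eq:concl} at two values of $\eta$ gives $\tilde P_X=cP_X$. Hence $c=1$, and $\tilde\mu=\mu$ follows. For the $\alpha$-quantile, \eqref{eq:concl} states that
\[
\tilde P(X\in A,Y<\eta)-\alpha\tilde P_X(A)=c\big(P(X\in A,Y<\eta)-\alpha P_X(A)\big)
\]
for all Borel sets $A$. Letting $\eta\to-\infty$ gives $\tilde P_X=cP_X$, so $c=1$ and $\tilde P=P$. For the $\tau$-expectile, differentiating \eqref{eq:concl} in $\eta$ leads to the same equation with $\tau/(2\tau-1)$ in place of $\alpha$.
\end{proof}

We now show that Assumption~\ref{assu:2} is generic. We suppose that, for each $M>0$, there are distributions $Q_-$ and $Q_+$ such that $\bar V(\cdot,Q_\pm)$ is real analytic with positive derivative and has a zero below $-M$ and above $M$, respectively. In Examples~\ref{ex:mean} and~\ref{ex:quantile}, normal distributions will do. For logistic regression we take Bernoulli distributions, so that the outcome remains binary in the construction below.

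\begin{proposition}\label{prop:generic}
Fix a covariate distribution with a Lebesgue density on a bounded set $\cX$. Among the distributions with this marginal that satisfy Assumption~\ref{assu:1}, those that satisfy Assumption~\ref{assu:2} form an open and dense set with respect to uniform convergence of $v$ on the sets $[-M,M]\times\cX$, $M>0$.
\end{proposition}

\begin{proof}
If $v_n\to v$, the convex functions $R_n(\cdot,1)$ converge locally uniformly to $R(\cdot,1)$. Hence their minimizers converge to $\beta^*$, and the determinants at \eqref{eq:det} converge. This proves openness.

For density, fix $P$ and a bounded measurable function $\Delta$ on $\cX$, and take $Q_\pm$ for some $M>\sup_{\cX}|m(\cdot\,;\beta^*)|$. On $[-M,M]$, the functions $\bar V(\cdot,Q_\pm)$ have opposite signs and are bounded away from zero. For small $s>0$, we can therefore mix $Q_-$ and $Q_+$, with weights depending on $x$, to obtain a distribution $P_1$ with marginal $P_X$ and
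\[
v_1(m(x;\beta^*),x)=s\Delta(x).
\]
The mixtures $P_\epsilon=(1-\epsilon)P+\epsilon P_1$ satisfy Assumption~\ref{assu:1} and tend to $P$ as $\epsilon\downarrow0$.

If $u^*=0$, take $\Delta(x)=x_1-\E X_1$. Under $P_\epsilon$, the best constant fit is still $b^*$, but the derivative of the expected loss in $u_1$ at this fit is $\epsilon s\operatorname{Var}(X_1)\ne0$. So the optimal slope under $P_\epsilon$ is non-zero, and it suffices to treat the case $u^*\ne0$, say $u_1^*\neq0$.

Let $m=m(\cdot\,;\beta^*)$. By \eqref{eq:basis}, the functions $1,m,x_2,\dots,x_d$ and $m^{3i}f_{\beta^*,j}$, $1\le i,j\le2d+1$, are distinct monomials in affine coordinates. Since $X$ has a density, they are linearly independent in $L^2(P_X)$. Hence there is a polynomial $\Delta$ with
\[
\E\,\Delta(X)\bar X=0,\qquad\E\,\Delta(X)m_{\beta^*}^{3i}f_{\beta^*,j}(X)=\one\{i=j\}.
\]
By the first equation, $\beta^*$ is optimal for $h=1$ under every $P_\epsilon$. By the second, the determinant at \eqref{eq:det} with $k_i(\eta)=\eta^{3i}$ is a polynomial in $\epsilon$ that equals $s^{2d+1}$ at $\epsilon=1$. So $P_\epsilon$ satisfies Assumption~\ref{assu:2} for all but finitely many $\epsilon$.
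\end{proof}

In the next two examples, Assumption~\ref{assu:2} can be verified directly.

\begin{example}\label{ex:one}
Let $d=1$, let $X$ have no atoms, and let Assumption~\ref{assu:1} hold. If $u^*\ne0$, conditioning on $m_{\beta^*}$ is the same as conditioning on $X$, and a non-zero polynomial $f$ has $f(X)\ne0$ almost surely. Hence Assumption~\ref{assu:2} holds if and only if the model is misspecified.

Moreover, $u^*\ne0$ whenever $g$ is increasing and not almost surely constant. Indeed, there is then an $x_0$ with $(x-x_0)v(b^*,x)\le0$ for all $x$. If $u^*=0$, the first order conditions force this function to have mean zero, so $g(X)=b^*$ almost surely. Thus \emph{every} increasing non-linear regression function is determined by the optimal parameters. This is the case singled out by \citet[Section~5]{MZ2025}.
\end{example}

\begin{example}
Consider the linear model for the mean, and let $P$ be the empirical distribution of $n\ge(d+1)(d+2)/2$ independent draws from a density on $\R^{d+1}$. Almost surely, no non-zero polynomial of degree at most two vanishes at all $x_i$, the least squares fitted values are distinct, and all residuals are non-zero. Then Assumptions~\ref{assu:1} and~\ref{assu:2} hold. By Corollary~\ref{cor:main}, the M-estimates under Bregman losses near the squared error determine the data set $\{(x_i,y_i)\}$ among all data sets with distinct covariate values.
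\end{example}

\section{Known covariate distribution}\label{sec:known}

We now restrict attention to the conditional mean models of Example~\ref{ex:mean} and drop Assumption~\ref{assu:2}. Let $P$ satisfy Assumption~\ref{assu:1}, fix $0<\delta\le\delta_0$ with $\delta_0$ as at \eqref{eq:B}, and let $U\subseteq\R^d$ be the set of slopes of the parameters $\beta(h)$, $h\in\cH_\delta$. We say that $\tilde P$ \emph{matches} $P$ if it satisfies Assumption~\ref{assu:1}, $\tilde P_X=P_X$, and $\beta(h)$ minimizes $\tilde R(\cdot,h)$ for all $h\in\cH_\delta$. We call $\mu$ \emph{identified} if $\tilde\mu=\mu$ almost everywhere for every matching $\tilde P$.

\begin{theorem}\label{thm:known}
If $\tilde P$ matches $P$, then
\begin{equation}\label{eq:proj}
\E\big(\tilde\mu(X)-\mu(X)\mid m_{\beta(h)}\big)=0\quad\text{for all }h\in\cH_\delta .
\end{equation}
If no non-zero homogeneous polynomial vanishes on $U$, then $\mu$ is identified. If $X$ has a density that is bounded away from zero on some ball, this condition is also necessary.
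\end{theorem}

\begin{remark}
If $\beta(h)$ does not depend on $h$, then $P$ is matched by a distribution with $\tilde\mu(X)=\psi(m_{\beta^*})$, and \eqref{eq:proj} becomes the calibration property of \citet[Theorem~3.2]{MZ2025}. For $d=2$, the criterion is particularly simple. Suppose that $u^*\ne0$ and that $\delta$ is so small that $0\notin U$. The set $U$ is connected, and a non-zero homogeneous polynomial in two variables vanishes on at most finitely many lines. Under the density condition, $\mu$ is therefore identified if and only if the direction of the slope depends on the loss.
\end{remark}

The main ingredient of the proof is a formula for the cost of using $\beta^*$ when the loss is given by $h$,
\[
\Phi(h)=R(\beta^*,h)-R(\beta(h),h).
\]
It is obtained by an envelope argument of the kind used for payoff equivalence in mechanism design \citep{MilgromSegal2002}. Put
\[
D(\beta)=\E\int_{m_{\beta^*}}^{m_\beta}\big(\psi(\eta)-\psi(m_{\beta^*})\big)\diff\eta ,
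\]
which involves only $\beta$, $\beta^*$ and $P_X$. For the linear model, $D(\beta)=\E(m_\beta-m_{\beta^*})^2/2$. The formula thus converts the movement of the optimal parameter exactly into a loss of predictive performance.

\begin{lemma}\label{lem:regret}
For $h\in\cH_\delta$ and $k\in C_b^1$, we have
\begin{align}
\frac{\mathrm d}{\mathrm ds}\Phi(h+sk)\Big|_{s=0}&=R(\beta^*,k)-R(\beta(h),k),\label{eq:env}\\
\Phi(h)&=\int_0^1D\big(\beta(1+s(h-1))\big)\frac{\mathrm ds}{s^2}.\label{eq:regret}
\end{align}
The same holds with $\tilde\Phi$ and $\tilde R$ in place of $\Phi$ and $R$ if $\tilde P$ matches $P$.
\end{lemma}

\begin{proof}
Let $\Lambda(\beta)=R(\beta^*,k)-R(\beta,k)$. The optimality of $\beta(h)$ and $\beta(h+sk)$ gives
\[
s\Lambda(\beta(h))\le\Phi(h+sk)-\Phi(h)\le s\Lambda(\beta(h+sk)),
\]
and \eqref{eq:env} follows from the continuity of $\beta(\cdot)$.

The first order condition $\E(\psi(m_{\beta^*})-Y)\bar X=0$ implies $D(\beta)=R(\beta,1)-R(\beta^*,1)$. Take $k=h-1$, $\beta_s=\beta(1+sk)$ and $\varphi(s)=\Phi(1+sk)$. Then $\varphi(s)=s\Lambda(\beta_s)-D(\beta_s)$, and $\varphi'(s)=\Lambda(\beta_s)$ by \eqref{eq:env}. Hence $(\varphi(s)/s)'=D(\beta_s)/s^2$. Since $\varphi(s)/s\to\Lambda(\beta^*)=0$ as $s\downarrow0$, integration yields \eqref{eq:regret}.

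We have used only that $\beta(\cdot)$ is a continuous selection of minimizers, so the argument also applies to $\tilde P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $\tilde P$ match $P$ and put $\Delta=\tilde\mu-\mu$. Subtracting the two first order conditions for the intercept gives $\E\,\Delta(X)h(m_{\beta(h)})=0$ for $h\in\cH_\delta$. With $h=1$, we get $\E\,\Delta(X)=0$. With $h=1+sk$, dividing by $s$ and letting $s\to0$, we get $\E\,\Delta(X)k(m_{\beta^*})=0$ for all $k\in C_b^1$. Thus $\E(\Delta(X)\mid m_{\beta^*})=0$.

The right hand side of \eqref{eq:regret} is the same for both distributions, so $\tilde\Phi=\Phi$ on $\cH_\delta$. With $K(z)=\int_0^zk(\eta)\diff\eta$, we have $R(\beta,k)-\tilde R(\beta,k)=\E\,\Delta(X)K(m_\beta)$. Therefore \eqref{eq:env} implies
\[
\E\,\Delta(X)K(m_{\beta(h)})=\E\,\Delta(X)K(m_{\beta^*})=0 .
\]
So $\Delta(X)$ is orthogonal to all polynomials in $m_{\beta(h)}$, which proves \eqref{eq:proj}. In particular, each of the homogeneous polynomials $u\mapsto\E\,\Delta(X)(u^\top X)^n$ vanishes on $U$. Under the condition of the theorem, they are all zero. Then $\Delta$ is orthogonal to all polynomials in $X$, and $\Delta=0$ almost everywhere.

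For necessity, we use a standard construction of functions with vanishing projections; see, for example, \citet[Section~2.1]{CW2026}. Let $q\ne0$ be homogeneous of degree $n$ and vanish on $U$. Let $\chi\ne0$ be smooth with compact support in an open ball on which the density $p$ of $X$ is bounded away from zero. Define $\Delta=(q(\partial)^2\chi)/p$ on this ball and $\Delta=0$ elsewhere. This function is bounded, and taking Fourier transforms shows that it is not almost everywhere zero. For smooth $K$, integration by parts gives
\[
\E\,\Delta(X)K(b+u^\top X)=q(u)^2\int\chi(x)K^{(2n)}(b+u^\top x)\diff x .
\]
The gradient of the right hand side in $(b,u)$ vanishes wherever $q(u)=0$. Approximating $h$ by smooth functions $K'$, uniformly on compact sets, we obtain
\[
\E\,\Delta(X)h(m_{\beta(h)})\bar X=0,\quad h\in\cH_\delta .
\]
Hence $\beta(h)$ remains stationary when $\mu$ is replaced by $\tilde\mu=\mu+\epsilon\Delta$. For small $\epsilon>0$, this change preserves Assumption~\ref{assu:1}, the strict inequality \eqref{eq:A}, and \eqref{eq:B} with $\kappa/2$ in place of $\kappa$. The proof of Lemma~\ref{lem:unique} then shows that $\beta(h)$ minimizes $\tilde R(\cdot,h)$ for all $h\in\cH_\delta$. So $\mu$ is not identified.
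\end{proof}

One might expect that $\mu$ is identified as soon as the slopes span $\R^d$. This is false for $d=3$.

\begin{example}
Let $X$ be uniform on the unit ball of $\R^3$, let $\psi$ be the identity, and let $\mu(x)=a^\top x+x^\top Ax$ with $a=(1,1,1)^\top$ and $A=\operatorname{diag}(-1,0,1)$. Then $u^*=a$, and we choose $\delta$ so small that $0\notin U$. Let $u$ be the slope of $\beta(h)$, and put $e=u/|u|$, $Z=e^\top X$ and $\Pi=I-ee^\top$. Given $Z$, the vector $\Pi X$ is symmetric with covariance matrix $s(Z)\Pi$, where $s(z)=(1-z^2)/4$. Applying $\Pi$ to the first order condition for the slope therefore gives
\[
\Pi(a+\lambda Ae)=0,\qquad\lambda=\frac{2\,\E\,h(m_{\beta(h)})s(Z)Z}{\E\,h(m_{\beta(h)})s(Z)} .
\]
So $U$ lies in the non-degenerate quadric cone
\[
\det(a,u,Au)=u_1u_2+u_2u_3-2u_1u_3=0,
\]
and $\mu$ is not identified. If $h$ is strictly increasing, then $\lambda>0$, and $u$ is not parallel to $a$ because $a$ is not an eigenvector of $A$. Being connected, $U$ thus contains infinitely many directions. A plane through the origin meets the cone in at most two lines, so $U$ spans $\R^3$.
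\end{example}

\section{Pareto-optimal parameters}\label{sec:Pareto}

\citet{MZ2025} call a parameter Pareto optimal if no other parameter is at least as good under all elementary losses $S_\eta$ and strictly better under one. They point out that it is hard to decide which Pareto optimal parameters minimize a consistent loss. Lemma~\ref{lem:open} settles this near $\beta^*$ under Assumptions~\ref{assu:1} and~\ref{assu:2}: every parameter in a neighborhood of $\beta^*$ is the unique minimizer of an explicit consistent loss, and hence Pareto optimal. In particular, the Pareto set generically has non-empty interior.

Theorem~\ref{thm:main} uses more than this set, because it uses the assignment of parameters to losses. The following example shows that the difference matters already for $d=1$ and increasing regression functions.

\begin{example}
Let $X$ be uniform on $[-1,1]$, consider the linear model for the mean, and let $g=\mu$ be smooth with $g'>0$. Up to a Lebesgue null set of parameters, the Pareto set consists of the lines that meet the graph of $g$ at least twice. Descriptions of this form for two specific functions are given in \citet[Example~4.3]{MZ2025}, following \citet{Muhlemann2021}. To verify the claim, note that
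\[
\E S_\eta(m_\beta,Y)-\E S_\eta(g(X),Y)=\E\,|\eta-g(X)|\,\big|\one\{\eta\le m_\beta\}-\one\{\eta\le g(X)\}\big| .
\]
A line that meets the graph at interior points $x_1\ne x_2$ is the only line for which this expression vanishes at both $\eta=g(x_1)$ and $\eta=g(x_2)$. It is therefore Pareto optimal. A line that misses the graph, or meets it once and transversally at an interior point, can be shifted or rotated to a different line that lies pointwise between it and $g$. It is therefore strictly dominated. All other lines are tangent to the graph or pass through one of its endpoints, and these form a null set.

Now take $g(x)=8x+x^3-2x^5$. Its tangent at the origin crosses the graph transversally at $\pm1/\sqrt2$. Hence there is an $\epsilon>0$ such that each line with $|b|<\epsilon$ and $|u-8|<\epsilon$ meets the graph at least twice over $\{1/2<|x|<1\}$. Let $\tilde g\ne g$ be any smooth function with $\tilde g'>0$ that equals $g$ outside $(-r,r)$, where $r$ is small and $|g'-8|<\epsilon$, $|\tilde g'-8|<\epsilon$ on $[-r,r]$.

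Only lines that meet one of the two graphs over $[-r,r]$ could distinguish them. If such a line has $|u-8|<\epsilon$, then $|b|<\epsilon$ for small $r$, and it meets both graphs at least twice. Otherwise, its differences from $g$ and from $\tilde g$ are strictly monotone on $[-r,r]$ and agree at $\pm r$, so they have the same number of zeros. Thus the Pareto sets of $g$ and $\tilde g$ agree up to a null set. By Example~\ref{ex:one}, the maps $h\mapsto\beta(h)$ differ on every $\cH_\delta$.
\end{example}

\section{Discussion}\label{sec:discussion}

We have treated the dependence of the optimal parameter on the loss function as a source of information. If there is no such dependence, the model is calibrated by the theorem of \citet{MZ2025}. In the generic situation, the dependence is rich enough to determine the true conditional functional. For a conditional mean, a model with $d+1$ parameters thus encodes an arbitrary generic function of $d$ variables, together with the distribution of the covariates.

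The results have three limitations. First, Assumption~\ref{assu:2} is a sufficient condition, and we do not know the exact criterion when the covariate distribution is unknown. Second, we have assumed bounded covariates and analyticity in $\eta$. Analyticity places no restriction on the data in the case of means. For quantiles, some condition of this kind is needed to recover $P$, since moving mass within a far tail of $Y$ does not affect $\beta(h)$ for $h\in\cH_\delta$.

Third, the theorems concern identification and not estimation. The slopes in $U$ typically cover only a narrow range of directions, and reconstruction from such projections is ill-conditioned; see \citet{CW2026}. One should not expect to read fine details of the regression function from noisy coefficients. Summaries such as the cost of misspecification at \eqref{eq:regret} require no such inversion, and appear to be the more promising basis for diagnostics.

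\end{document}
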